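# Smoothed range approach to blind partial simultaneous separation of bounded sources: Discriminacy threshold and projective planes

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum range criterion for blind source separation has no spurious local maximum, but it is not differentiable at the solutions. This paper asks how much the range can be smoothed before spurious maxima appear. We join the range to the standard deviation by functionals $R_p$, $1<p<2$, whose $p$th power is additive over independent variables. Each gives a differentiable contrast for extracting $P$ sources out of $K$. For any bounded sources and any $K\ge P$, this contrast is free of spurious maxima if $p\le 1+1/(1+\sqrt P)$, and it has such maxima if $p\ge 1+(1+o(1))/\sqrt P$. For $P=K$ the transition is governed by finite geometry. If $p=s/(s-1)$ with $s$ a large integer, there is no spurious maximum for $K\le s^2+s$, and there is one for $K=s^2+s+1$ *if and only if a projective plane of order $s$ exists*.

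*Keywords:* Blind partial source separation; Range; Discriminant contrast function; Local maxima; Projective planes

## 1. Introduction

In blind source separation (BSS), one observes $\mathbf X=A\mathbf S$, where $A$ is an unknown invertible matrix and the sources $S_1,\dots,S_K$ are independent and non-constant. Unless otherwise stated, they are bounded. To extract $P\le K$ of them, one seeks a $P\times K$ matrix $B$ such that $W=BA$ is *non-mixing*: each row has exactly one non-zero entry, and these entries lie in distinct columns.

Pham [12] proposed to maximize, over matrices of rank $P$ with rows $b_i$, the criterion
$$\tfrac12\log\det(B\Sigma_{\mathbf X}B^T)-\sum_{i=1}^P\log Q(b_i\mathbf X).\tag{1}$$
Here $\Sigma_{\mathbf X}$ is the covariance matrix of $\mathbf X$, the functional $Q$ satisfies $Q(\alpha X+\beta)=|\alpha|Q(X)$, and $Q^2$ is superadditive over independent variables. The criterion is a *contrast* if its global maxima are non-mixing, and is *discriminant* if all its local maxima are.

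Vrins and Pham [14] proved that (1) is discriminant when $Q$ is the range $R$. They also noted that this criterion has no gradient at the solutions. Both facts come from the rule $R(X+Y)=R(X)+R(Y)$. Consider instead the rule
$$Q^p(X+Y)=Q^p(X)+Q^p(Y)\qquad(X,Y\text{ independent}).\tag{2}$$
Any exponent $1<p<2$ restores the gradient and preserves the contrast property. Which exponents preserve discriminacy?

We show that no fixed $p\in(1,2)$ does so in all dimensions, and that the critical exponent is $1+(1+o(1))/\sqrt P$. Section 2 reviews earlier work, and Section 3 constructs the criterion. Section 4 proves discriminacy below the threshold. Section 5 exhibits mixing maxima above it and identifies the first ones to appear.

## 2. Existing results on mixing maxima

Discriminacy was established for kurtosis-based deflation by Delfosse and Loubaton [5], and for partial simultaneous extraction by the range in [14]. Inan, Erdogan and Cruces [7] later showed that the stationary points of a class of bounded component analysis algorithms are separators or saddle points. On the orthogonal group, Boumal [3] and, independently, Jin [8] proved that the entrywise $\ell_4$ norm has only signed permutations as local maxima. The doubly stochastic matrix used below is the analogue of the matrix of squared entries in [8]. On the negative side, the entropy criterion has mixing optima for strongly multimodal sources [15].

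Rule (2) also holds for the scale of $p$-stable laws, on which the minimum dispersion criterion [13] is based. For $P=K$, the stationary points studied below are the Auerbach bases of $\ell_p^K$; see [16] for the critical point approach to such bases. Maiti and Sain [9] classified them for $K\le3$ and proved that there are finitely many when $1<p<K/(K-1)$. To our knowledge, it was not known when a mixing one can be a local maximum.

Two-valued *orthogonal* matrices built on projective planes were used by Banica, Nechita and Życzkowski [1] as local maximizers of the $\ell_1$ norm. We borrow this pattern. Our matrices are not orthogonal, and their stability needs a different argument.

## 3. Blind partial simultaneous extraction via a smoothed range

All proofs are given in the Appendix. Throughout,
$$1<p<2,\qquad \varepsilon\doteq p-1,\qquad q\doteq p/(p-1)=1+1/\varepsilon .$$
For a bounded variable $X$, define the *smoothed range* by
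$$R_p^p(X)\doteq(p-1)(2-p)\int_0^\infty\log\big(\mathbb Ee^{tX}\,\mathbb Ee^{-tX}\big)\,\frac{dt}{t^{1+p}}.\tag{3}$$
Averaging cumulant generating functions is a known way of producing additive functionals [6,10]. The power weight supplies homogeneity.

**Lemma 1.** *For bounded non-constant $X$, $0<R_p(X)<\infty$. The functional $R_p$ satisfies (2) and $R_p(\alpha X+\beta)=|\alpha|R_p(X)$. It tends to the range as $p\to1$ and to the standard deviation as $p\to2$.*

Let $C_p(B)$ be the criterion (1) with $Q=R_p$. Absorbing the source scales into $A$, we assume $R_p(S_k)=1$. Let $\Sigma=\operatorname{diag}(\nu_1,\dots,\nu_K)$ contain the source variances. Then $C_p(B)=\tilde C_p(W)$, where
$$\tilde C_p(W)\doteq\tfrac12\log\det(W\Sigma W^T)-\sum_{i=1}^P\log\|w_i\|_p\tag{4}$$
and $w_i$ is the $i$th row of $W$. This function is continuously differentiable on matrices of rank $P$. It is invariant under row scaling, so strictness of a maximum is always meant up to row scaling. We call $W$ *normalized* if $\|w_i\|_p=1$ for all $i$.

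**Theorem 1** (*Contrast property of $C_p$*). *Every global maximum point of $\tilde C_p$ is non-mixing, and every non-mixing matrix is a strict local maximum point.*

**Remark 1.** Only (4) is used below, so the results hold for every $Q$ obeying (2) that is positive and finite on the sources. Rule (2) is itself canonical. If $Q(X+Y)$ is a non-decreasing function of $Q(X)$ and $Q(Y)$, that function is homogeneous, symmetric and associative, with neutral element $0$. By Bohnenblust's theorem [2], it is an $\ell_p$ sum for some $0<p\le\infty$.

## 4. Discriminacy property of the smoothed range approach

For a normalized $W$, put
$$G\doteq(W\Sigma W^T)^{-1},\qquad V\doteq GW\Sigma,\qquad \Gamma\doteq\Sigma-\Sigma W^TGW\Sigma .$$
Then $VW^T=I$ and $V\Sigma^{-1}V^T=G$. The matrix $\Gamma$ is positive semidefinite, because $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$ is an orthogonal projector.

As in [14], second derivatives are taken with the zero pattern of $W$ held fixed. A perturbation $E$ is *admissible* if it vanishes wherever $W$ does.

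**Lemma 2.** *A normalized $W$ is stationary if and only if*
$$V_{ik}=\operatorname{sign}(W_{ik})|W_{ik}|^{\varepsilon}\quad\text{for all }i,k.\tag{5}$$
*At such a point, the second derivative of $\tilde C_p$ along an admissible $E$ is $-H(E)$, where*
$$H(E)\doteq\operatorname{Tr}[(EV^T)^2]+\varepsilon\sum_{W_{ik}\ne0}|W_{ik}|^{p-2}E_{ik}^2-p\sum_i[EV^T]_{ii}^2-\operatorname{Tr}(GE\Gamma E^T).\tag{6}$$

At a stationary point, define the *share* of source $k$ in output $i$, and the total share of source $k$, by
$$D_{ik}\doteq|W_{ik}|^p=W_{ik}V_{ik},\qquad h_k\doteq\sum_iD_{ik}.$$
The rows of $D$ sum to one. Since $\Gamma_{kk}=\nu_k(1-h_k)$, we have $h_k\le1$. An entry of $D$ equal to one is therefore the only non-zero entry of its row and of its column.

For the range, it suffices to perturb one or two entries of a column [14]. For $p>1$, the second term of (6) opposes such perturbations, and they only force the shares to be small. Perturbing two whole rows gives a competing constraint: distinct outputs must overlap little.

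**Lemma 3.** *Let $W$ be normalized and stationary, with $H(E)\ge0$ for all admissible $E$.*

(i) *For $i\ne j$, the numbers $T_{ij}\doteq\sum_kD_{ik}^{1-2/q}D_{jk}^{2/q}$ satisfy $T_{ij}T_{ji}\le\varepsilon^2$. In particular, $\sum_k\sqrt{D_{ik}D_{jk}}\le\varepsilon$.*

(ii) *If column $k$ of $D$ has no entry equal to one, then $\sum_iD_{ik}^2\le\varepsilon h_k$. If moreover $h_k=1$, all its entries are at most $\varepsilon$.*

(iii) *For every $i$, $\sum_kD_{ik}h_k>1-\varepsilon$.*

Small shares and small overlaps are compatible only when there are many outputs.

**Theorem 2** (*Discriminacy of $C_p$*). *At a mixing local maximum point of $\tilde C_p$, more than $(q-2)^2$ rows have at least two non-zero entries. Hence $C_p$ is discriminant, for all $K\ge P$ and all sources, if*
$$p\le1+\frac1{1+\sqrt P}.$$

## 5. Mixing maxima and projective planes

Lemma 3 suggests that an extremal configuration has about $q$ sources in each output and one source common to any two outputs. A projective plane of order $s$ has this structure. It has $s^2+s+1$ points and as many lines, with $s+1$ points on each line, $s+1$ lines through each point, and exactly one point on any two lines. Such a plane exists for every prime power $s$ [11].

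**Theorem 3** (*Existence of mixing maxima*). *Suppose that a projective plane of order $s\ge q$ exists, and that $q\ge7$ or $s\ge49$. Then, for all $K\ge P\ge s^2+s+1$ and all sources, $\tilde C_p$ has a mixing strict local maximum point. At this point, $s^2+s+1$ rows each have $s+1$ entries tied for the largest magnitude.*

For example, $C_{7/6}$ is discriminant for $P\le25$ and is not for $P\ge57$. For $C_{1.01}$ the two bounds are $9801$ and $10303$.

Let $s_P$ be the largest prime power $s$ with $s^2+s+1\le P$. By the prime number theorem, $s_P/\sqrt P\to1$. Theorems 2 and 3 thus give the following.

**Corollary 1** (*Discriminacy threshold*). *Let $K\ge P\ge2451$. Whatever the sources, $C_p$ is discriminant for $p\le1+1/(\sqrt P+1)$ and is not discriminant for $1+1/(s_P-1)\le p<2$. Both bounds equal $1+(1+o(1))/\sqrt P$.*

When all the sources are extracted, the planes cannot be replaced by any other construction.

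**Theorem 4** (*Characterization of the first mixing maxima*). *For every $\delta\in(0,1]$ there is $s_0$ such that the following holds. Let $s\ge s_0$ be an integer, $s-1+\delta\le q\le s$, and $P=K$.*

(i) *If $K\le s^2+s$, then $C_p$ is discriminant.*

(ii) *If $K=s^2+s+1$, then $C_p$ has a mixing local maximum if and only if a projective plane of order $s$ exists. At every such maximum, the $s+1$ entries of largest magnitude in each row of $W$ form the incidence pattern of such a plane.*

Both alternatives in (ii) occur infinitely often, since the Bruck–Ryser theorem [4] excludes planes of order $s\equiv6\pmod 8$. For a large prime power $s$, the least number of sources at which discriminacy fails is exactly $s^2+s+1$.

**Remark 2.** Let the sources be symmetric $p$-stable, scaled to have the same law. Then $w_i\mathbf S$ is distributed as $\|w_i\|_pS_1$. For $P=K$, the mutual information of the outputs is therefore $\sum_i\log\|w_i\|_p-\log|\det W|$. The square case of Theorems 2–4 thus also describes the local minima of mutual information for these sources.

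## 6. Conclusion

The range contrast can be made differentiable without losing discriminacy. Within the family (2), the admissible increase of the exponent is asymptotically $1/\sqrt P$, regardless of the source laws and of the number of sources left unextracted. For complete separation, knowing the exact threshold in every dimension would decide which large integers are orders of projective planes.

These results concern the exact criterion, not its sample estimate. The constant $s_0$ has not been made explicit, and the exact threshold for small $P$, or for $P<K$, remains open.

## Appendix

Below, $\|\cdot\|$ is the Euclidean or Frobenius norm, $e_k$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector.

**Proof of Lemma 1.** Let $\Lambda_X(t)$ be the logarithm in (3). It is positive for $t>0$, additive over independent variables, and satisfies $\Lambda_{\alpha X+\beta}(t)=\Lambda_X(|\alpha|t)$. Moreover, $\Lambda_X(t)/t^2\to\operatorname{Var}X$ as $t\to0$, and $\Lambda_X(t)/t\to R(X)$ as $t\to\infty$. This gives positivity, finiteness, (2) and homogeneity.

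As $p\to1$, the probability measure $(p-1)t^{-p}dt$ on $[1,\infty)$ escapes to infinity, and the contribution of $(0,1)$ to (3) vanishes. As $p\to2$, the probability measure $(2-p)t^{1-p}dt$ on $(0,1)$ concentrates at zero, and the contribution of $[1,\infty)$ vanishes. The two limits follow. □

**Proof of Lemma 2.** Along $W+uE$, the first term of (4) has derivative $\operatorname{Tr}(EV^T)$ at $u=0$. Its second derivative is
$$\operatorname{Tr}(GE\Sigma E^T)-\tfrac12\operatorname{Tr}\big[(GE\Sigma W^T+GW\Sigma E^T)^2\big]=\operatorname{Tr}(GE\Gamma E^T)-\operatorname{Tr}[(EV^T)^2].$$
At a normalized point, the gradient of $\log\|w_i\|_p$ is the right-hand side of (5). Under (5), its second derivative along an admissible $E$ is $\varepsilon\sum_k|W_{ik}|^{p-2}E_{ik}^2-p[EV^T]_{ii}^2$. □

The next lemma serves for both Theorems 1 and 3.

**Lemma 4.** *Let $0\le n\le P$. Let $W_0$ be a normalized $n\times n$ matrix without zero entries, stationary for the square problem. Suppose that $H(E)>0$ for every $E\neq0$ such that $EW_0^{-1}$ has zero diagonal. Then $W=[\operatorname{diag}(W_0,I_{P-n})\;\;0]$ is a strict local maximum point of (4).*

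**Proof.** Since $\Sigma$ is diagonal, $V=[\operatorname{diag}(W_0^{-T},I_{P-n})\;\;0]$, which vanishes wherever $W$ does. After row scaling, any nearby matrix is $W+E$ with $E$ small and $EV^T$ of zero diagonal.

Write $E=E'+E''$, with $E'$ admissible and $E''$ supported on the zeros of $W$. Then $E'$ is confined to the block $W_0$, so $\tilde C_p(W+E')\le\tilde C_p(W)-c_1\|E'\|^2$. Adding $E''$ changes the first term of (4) by at most $c_2\|E''\|(\|E'\|+\|E''\|)$. It increases the sum in (4) by at least $c_3\|E''\|^p$. The constants $c_1,c_2,c_3$ are positive and independent of $E$. As $p<2$, the total change is negative for small $E\ne0$. □

**Proof of Theorem 1.** Order the sources so that $\nu_1\ge\dots\ge\nu_K$. The Cauchy–Binet formula and Hadamard's inequality give
$$\det(W\Sigma W^T)\le\nu_1\cdots\nu_P\prod_i\|w_i\|_2^2\le\nu_1\cdots\nu_P\prod_i\|w_i\|_p^2 .$$
Equality holds throughout for $W=[I\;\;0]$. Equality in the last step requires a single non-zero entry per row, and a matrix of rank $P$ with this property is non-mixing. The local statement is Lemma 4 with $n=0$, after relabelling the sources. □

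**Proof of Lemma 3.** (i) Take $E_{ik}=\xi|W_{ik}|^{2-p}V_{jk}$ and $E_{jk}=\eta|W_{jk}|^{2-p}V_{ik}$ for all $k$, the other rows being zero. Since $VW^T=I$, the diagonal of $EV^T$ vanishes. Its $(i,j)$ and $(j,i)$ entries are $\xi T_{ij}$ and $\eta T_{ji}$. Dropping the last term of (6), we get
$$2\xi\eta\,T_{ij}T_{ji}+\varepsilon(\xi^2T_{ij}+\eta^2T_{ji})\ge0\quad\text{for all }\xi,\eta .$$
Hence $T_{ij}T_{ji}\le\varepsilon^2$. The second claim follows by the Cauchy–Schwarz inequality.

(ii) Write $d_i=D_{ik}$ and $h=h_k$, and let $d=d_1$ be the largest $d_i$. If $d\le\varepsilon$, both claims hold. Assume therefore $\varepsilon<d<1$.

Take $E=ye_k^T$ with $y_i=W_{ik}z_i$. Let $u$ and $v=\nu_kGu$ be the $k$th columns of $W$ and $V$. Since $h=\nu_ku^TGu$, the Cauchy–Schwarz inequality gives $(v^Ty)^2\le h\nu_k\,y^TGy$. Thus
$$\operatorname{Tr}(GE\Gamma E^T)=(1-h)\nu_k\,y^TGy\ge\frac{1-h}{h}\,(v^Ty)^2 .$$
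With $\gamma\doteq2-1/h$, the inequality $H(E)\ge0$ implies
$$\gamma\Big(\sum_id_iz_i\Big)^2+\sum_id_i(\varepsilon-pd_i)z_i^2\ge0 .$$
Put $a=pd-\varepsilon>0$, $m=h-d$, and $b=\sum_{i\ge2}d_i(\varepsilon-pd_i)\le\varepsilon m$. Taking $z_1=\xi$ and $z_i=\eta$ for $i\ge2$ shows that the form
$$\gamma(d\xi+m\eta)^2-ad\,\xi^2+b\,\eta^2$$
is positive semidefinite. In particular, $\gamma d\ge a>0$. If $m=0$, this reads $(1-\varepsilon)(d-1)\ge0$, which is excluded. So $m>0$.

The determinant condition is $b(\gamma d-a)\ge a\gamma m^2$. It gives $b>0$ and, using $b\le\varepsilon m$,
$$a(\gamma m+\varepsilon)\le\varepsilon\gamma d.\tag{7}$$
Since $\gamma h=2h-1$, we have the identity
$$a(\gamma m+\varepsilon)-\varepsilon\gamma d=pm(\gamma d-\varepsilon)+\varepsilon(1-\varepsilon)(1-h).$$
So (7) forces $\gamma d\le\varepsilon$. For $h=1$ this contradicts $d>\varepsilon$, which proves the second claim.

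For general $h$, subtract $\varepsilon\gamma a$ from both sides of (7). Using $d-a=\varepsilon(1-d)$, $\varepsilon\ge\gamma d$ and $1-\gamma=(1-h)/h$, we obtain
$$\varepsilon^2\gamma(1-d)\ge a\big[\gamma m+\varepsilon(1-\gamma)\big]\ge a\gamma\Big[m+\frac{d(1-h)}h\Big]\ge\frac{a\gamma d(1-d)}h .$$
Hence $ad\le\varepsilon^2h$, and $p\sum_id_i^2=\varepsilon h+ad-b\le p\varepsilon h$.

(iii) For $D_{ik}>0$, take $E=W_{ik}e_ie_k^T$. Then $H(E)\ge0$ reads
$$G_{ii}\nu_k(1-h_k)W_{ik}^2\le\varepsilon D_{ik}(1-D_{ik}).$$
Therefore $(1-h_k)D_{ik}<\varepsilon V_{ik}^2/(\nu_kG_{ii})$. Sum over these $k$ and use $V\Sigma^{-1}V^T=G$. □

**Proof of Theorem 2.** Normalize the local maximum point, so that Lemma 3 applies. Let $\mathcal I$ be the set of rows with at least two non-zero entries, and $n=|\mathcal I|\ge1$. Let $\mathcal J$ be the set of columns in which these rows have non-zero entries. Such a column of $D$ contains no entry equal to one, so it vanishes outside $\mathcal I$.

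For $k\in\mathcal J$, Hölder's inequality and Lemma 3(ii) give
$$\Big(\sum_i\sqrt{D_{ik}}\Big)^2\ge\frac{h_k^3}{\sum_iD_{ik}^2}\ge\frac{h_k^2}{\varepsilon}.$$
By parts (i) and (iii),
$$n+n(n-1)\varepsilon\ge\sum_{i,j\in\mathcal I}\sum_k\sqrt{D_{ik}D_{jk}}\ge\frac1\varepsilon\sum_{k\in\mathcal J}h_k^2=\frac1\varepsilon\sum_{i\in\mathcal I}\sum_kD_{ik}h_k>\frac{n(1-\varepsilon)}\varepsilon .$$
Thus $n>(1/\varepsilon-1)^2=(q-2)^2$. □

**Proof of Theorem 3.** Let $n=s^2+s+1$. It suffices to construct a matrix $W_0$ as in Lemma 4. Let $N$ be the incidence matrix of the plane and $J=\mathbf 1\mathbf 1^T$, so that $NN^T=sI+J$.

*Construction of a stationary point.* With $t=\tau^{q-1}$, choose $\tau\in(0,1/s)$ such that
$$1-s(t+\tau)+(s^2-s)t\tau=0.\tag{8}$$
This is possible because the left-hand side equals $1$ at $\tau=0$ and $-t$ at $\tau=1/s$. Note that $t<\tau=t^\varepsilon$. Put
$$M=N-t(J-N),\qquad U=N-\tau(J-N).$$
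The off-diagonal entries of $MU^T$ equal the left-hand side of (8). Hence $MU^T=\kappa I$, where
$$\kappa=s+1+s^2t\tau=s(1+t)(1+\tau).$$
So $W_0=\kappa^{-1/p}M$ is normalized and satisfies (5), with $V=\kappa^{-1/q}U$.

*Two bounds on the trace term.* Let $\mu=s(1+\tau)^2>\kappa$. On $\mathbf 1^\perp$, the matrix $UU^T$ acts as $\mu I$. Its remaining eigenvalue is
$$(s+1-s^2\tau)^2<(s+1-s^2\tau)(s+1-s^2t)=\kappa .$$
Hence $|\operatorname{Tr}[(EU^T)^2]|\le\mu\|E\|^2$ for all $E$. Consequently
$$\phi(E)\doteq\big(\|E\|^2+\mu^{-1}\operatorname{Tr}[(EU^T)^2]\big)^{1/2}$$
is a seminorm, with $\phi(E)\le\sqrt2\,\|E\|$.

Write $E=Y+Z$, with $Y$ supported on the ones of $N$ and $Z$ on its zeros. Let $a=Y\mathbf 1$ and $b=Y^T\mathbf 1$. Two distinct lines share only one point, so a product $Y_{ik}N_{jk}Y_{jl}N_{il}$ vanishes unless $i=j$ or $k=l$. Therefore $\operatorname{Tr}[(YN^T)^2]=\|a\|^2+\|b\|^2-\|Y\|^2$, and
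$$\operatorname{Tr}[(YU^T)^2]=(1+\tau)^2\big(\|a\|^2+\|b\|^2-\|Y\|^2\big)-2\tau(1+\tau)\,a^TNb+\tau^2(\mathbf 1^Ta)^2 .$$
The operator norm of $N$ is $s+1$, and $\tau(s+1)\le1+\tau$. So this trace is at least $-(1+\tau)^2\|Y\|^2$, that is,
$$\phi(Y)^2\ge(1-1/s)\|Y\|^2.\tag{9}$$

*Positivity of $H$.* Let
$$\lambda=t^{p-2}=\tau^{2-q}>s^{q-2},\qquad \rho=\frac{\mu}{\varepsilon\kappa}=(q-1)\frac{1+\tau}{1+t}>1 .$$
In the square problem, $\Gamma=0$. If $EU^T$ has zero diagonal, (6) gives
$$\frac{\kappa^2}{\mu}H(\kappa^{-1/p}E)=\phi(E)^2+\Big(\frac\lambda\rho-1\Big)\|Z\|^2-\Big(1-\frac1\rho\Big)\|Y\|^2.\tag{10}$$
Suppose that $\lambda>\rho$. By (9), the triangle inequality and the Cauchy–Schwarz inequality,
$$\Big(1-\frac1s\Big)\|Y\|^2\le\big(\phi(E)+\sqrt2\|Z\|\big)^2\le\frac{\lambda+\rho}{\lambda-\rho}\Big[\phi(E)^2+\Big(\frac\lambda\rho-1\Big)\|Z\|^2\Big].$$
So (10) is positive for $E\ne0$ whenever $(1-1/s)(\lambda-\rho)>(1-1/\rho)(\lambda+\rho)$. This inequality and $\lambda>\rho$ both follow from
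$$\rho<s\quad\text{and}\quad\lambda>\Theta\doteq\rho\Big(1+\frac{2(\rho-1)}{1-\rho/s}\Big).\tag{11}$$

If $7\le q\le s$, then $\rho<(q-1)(1+1/q)=q-1/q$, so $1-\rho/s>q^{-2}$. Hence $\Theta<2q^4<s^{q-2}<\lambda$.

If $q<7$ and $s\ge49$, then $\rho/s<1/8$. Bernoulli's inequality gives $\Theta\le\rho\,(1+2.3(\rho-1))\le\rho^{3.3}$. Also,
$$\log\rho\le q-2+\tau(1-\tau^{q-2})\le(q-2)\big(1+\tau\log(1/\tau)\big)\le1.08\,(q-2).$$
Since $3.3\times1.08<\log49$, again $\Theta<\lambda$. Thus (11) holds in both cases. □

**Proof of Theorem 4.** Existence in (ii) follows from Theorem 3. For the other claims, let $W$ be a normalized mixing local maximum point with $P=K\le s^2+s+1$.

Delete the rows and columns in which $D$ has an entry equal to one. What remains is a local maximum point of some order $n\le K$, still denoted by $W$. Now $V=W^{-T}$, $\Gamma=0$, and $D$ is doubly stochastic. By Lemma 3(ii),
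$$x_{ik}\doteq D_{ik}/\varepsilon\in[0,1].$$
The rows and columns of $x$ sum to $1/\varepsilon\in[s-2,s-1]$. Below, $s$ is large, and $o(1)$ tends to zero as $s\to\infty$ with $\delta$ fixed, uniformly in $q$ and $W$.

*Step 1: a stronger second order condition.* Let $F(E)$ be the sum of the first two terms of (6). Let $r$ and $c$ be the diagonals of $EV^T$ and $V^TE$, viewed as vectors. Replace $E$ by $E-W\operatorname{diag}(c)$. Since $V^TW=I$, the two terms of $F$ decrease by $\|c\|^2$ and $\varepsilon\|c\|^2$, while $r$ becomes $r-Dc$. Hence $H\ge0$ implies
$$F(E)\ge p\|c\|^2+p\|r-Dc\|^2\quad\text{for all admissible }E.\tag{12}$$
Transposing $W$ and $E$ preserves $F$ and exchanges $r$ and $c$. So $W^T$ also satisfies the hypotheses of Lemma 3.

*Step 2: most entries of $x$ are near $0$ or $1$.* By Lemma 3(i), $\sum_k\sqrt{x_{ik}x_{jk}}\le1$ for $j\ne i$. For $j=i$ the sum is $1/\varepsilon$. Summing over $j$ and using $\sum_j\sqrt{x_{jk}}\ge1/\varepsilon$, we get $\sum_k\sqrt{x_{ik}}\le1+\varepsilon(n-1)$. For $s\ge8$, therefore,
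$$\sum_k\big(\sqrt{x_{ik}}-x_{ik}\big)\le1+\frac{s^2+s}{s-2}-(s-2)\le7.\tag{13}$$
By Step 1, the same bound holds for columns. Since $x-x^2\le2(\sqrt x-x)$ on $[0,1]$, every row and column of $D$ has squared norm between $\varepsilon-14\varepsilon^2$ and $\varepsilon$.

*Step 3: a sharper bound on the shares.* Fix $d=D_{ik}>0$. Let $E$ vanish outside row $i$, with $E_{il}=W_{il}(\delta_{lk}/d-1)$, where $\delta_{lk}$ is the Kronecker symbol. Then $r=0$, $c_l=\delta_{lk}-D_{il}$, and $F(E)=\varepsilon(1/d-1)$.

Lemma 3(i) gives $[DD^T]_{ji}\le\varepsilon^2$ for $j\ne i$, and we also have $D_{ik}[DD^T]_{ii}\le\varepsilon^2$. By Step 2,
$$\|c\|^2\ge1-\varepsilon-14\varepsilon^2,\qquad\|Dc\|^2\ge\sum_jD_{jk}^2-2\sum_jD_{jk}[DD^T]_{ji}\ge\varepsilon-18\varepsilon^2 .$$
Thus (12) yields
$$1/d\ge1+q(1-32\varepsilon^2)\ge s+\delta-o(1).$$
As $\varepsilon s\to1$, we obtain:

(∗) For $m\in\{0,1\}$, if at most $s-m$ entries are removed from a row or column of $x$, the remaining entries sum to at least $m+\delta-o(1)$.

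*Step 4: the incidence pattern.* Let $\theta=(\delta/28)^2$, and *mark* the entries $x_{ik}\ge\theta$. An unmarked entry satisfies $x\le2\sqrt\theta(\sqrt x-x)$. By (13), the unmarked entries of any row or column sum to at most $\delta/2$. By (∗) with $m=0$, every row and column has at least $s+1$ marked entries.

Call a marked entry *weak* if it is less than $1-\theta/2$. By (13), the number of weak entries in a row or column is bounded in terms of $\delta$ alone.

A *rectangle* consists of two rows $i,j$ and two columns $k,l$ whose four common entries are marked. For a rectangle, $T_{ij}\ge\varepsilon\theta^{2/q}(x_{ik}+x_{il})$, and similarly for $T_{ji}$. Lemma 3(i) gives
$$(x_{ik}+x_{il})(x_{jk}+x_{jl})\le\theta^{-4/q}=1+o(1).\tag{14}$$
A factor containing a non-weak entry is at least $1+\theta/2$. So some row of the rectangle has both entries weak. By transposition, so does some column.

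The two rows and two columns are therefore connected to one another by the weak entries of the rectangle. The bipartite graph of weak entries has bounded degree. Hence each row lies in at most $L$ rectangles, where $L$ depends only on $\delta$.

*Step 5: counting.* Let row $i$ have $m_i$ marked entries, and let $n_{ij}$ be the number of columns marked in both rows $i$ and $j$. Each column has at least $s+1$ marks, so
$$m_is\le\sum_{j\ne i}n_{ij}\le\sum_{j\ne i}\Big[1+\binom{n_{ij}}2\Big]\le s^2+s+L.\tag{15}$$
For $s>L$, this forces $m_i=s+1$. By (∗) with $m=1$, any two marked entries of a row then sum to at least $1+\delta/2-o(1)$. In view of (14), there is no rectangle at all.

Thus $n_{ij}\le1$, and the first inequality of (15) gives
$$s(s+1)\le\sum_{j\ne i}n_{ij}\le n-1\le K-1\le s^2+s .$$
All these inequalities are equalities. So $n=K=s^2+s+1$, every row and column has exactly $s+1$ marks, and any two rows share exactly one marked column. The marked entries form the incidence pattern of a projective plane of order $s$. This proves (i) and the remaining part of (ii). □

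## References

[1] T. Banica, I. Nechita, K. Życzkowski, Almost Hadamard matrices: general theory and examples, arXiv:1202.2025.

[2] F. Bohnenblust, An axiomatic characterization of $L_p$-spaces, Duke Math. J. 6 (1940) 627–640.

[3] N. Boumal, Maximizing the 4-norm over orthogonal matrices has a benign landscape, Race to the Bottom (blog), December 2024, modified July 2026.

[4] R.H. Bruck, H.J. Ryser, The nonexistence of certain finite projective planes, Canad. J. Math. 1 (1949) 88–93.

[5] N. Delfosse, P. Loubaton, Adaptive blind separation of independent sources: a deflation approach, Signal Process. 45 (1995) 59–83.

[6] M.J. Goovaerts, R. Kaas, R.J.A. Laeven, Q. Tang, A comonotonic image of independence for additive risk measures, Insurance Math. Econom. 35 (2004) 581–594.

[7] H.A. Inan, A.T. Erdogan, S. Cruces, Stationary point characterization for a class of BCA algorithms, IEEE Trans. Signal Process. 65 (2017).

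[8] D. Jin, Local maxima of the entrywise $\ell_4$ norm on the orthogonal group, arXiv:2607.12431.

[9] A. Maiti, D. Sain, Auerbach bases of real $\ell_p^n$ spaces, arXiv:2302.00664.

[10] X. Mu, L. Pomatto, P. Strack, O. Tamuz, Monotone additive statistics, Econometrica 92 (2024) 995–1031.

[11] D.R. Hughes, F.C. Piper, Projective Planes, Springer, New York, 1973.

[12] D.-T. Pham, Blind partial separation of instantaneous mixtures of sources, in: Proceedings of ICA 2006, Lecture Notes in Computer Science, vol. 3889, Springer, Berlin, 2006, pp. 868–875.

[13] M. Sahmoudi, K. Abed-Meraim, M. Benidir, Blind separation of impulsive alpha-stable sources using minimum dispersion criterion, IEEE Signal Process. Lett. 12 (2005) 281–284.

[14] F. Vrins, D.-T. Pham, Minimum range approach to blind partial simultaneous separation of bounded sources: contrast and discriminacy properties, Neurocomputing 70 (2007) 1207–1214.

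[15] F. Vrins, D.-T. Pham, M. Verleysen, Mixing and non-mixing local minima of the entropy contrast for blind source separation, IEEE Trans. Inform. Theory 53 (2007) 1030–1042.

[16] A. Weber, M. Wojciechowski, On the Pełczyński conjecture on Auerbach bases, Commun. Contemp. Math. 19 (2017) 1750016.
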